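# Extended Conditional Independence and the Limits of a Calculus of Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether there is a complete calculus for invariance statements, the extended conditional independence properties which say only that certain regimes share a conditional distribution. The answer depends on the number of regimes. For two regimes, and for any regime space when the decision variables are nested, three rules are sound and complete. No domination assumption is needed, and implication can be decided in polynomial time. For three regimes the valid implications are not recursively enumerable, whether or not the variables are required to be finite-valued. No effective calculus can then be both sound and complete.

## 1 Introduction

Dawid (1979) observed that ancillarity, sufficiency and many causal assumptions can be written as conditional independence properties involving a non-stochastic variable. Constantinou and Dawid (2017) formalised this as *extended conditional independence*, and studied which of the separoid axioms (Dawid, 2001) it obeys. Forré (2021) obtained left and right versions of these axioms, symmetry apart, for a related notion on standard Borel spaces. Those results show that certain deductions are sound. Here we ask whether some calculus yields all the sound deductions, at least for the statements most used in applications.

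To see what these statements are, consider a treatment $T$, an outcome $Y$ and a covariate $X$. Let $\Sigma$ indicate whether treatment is observed, set to $0$, or set to $1$. Absence of confounding is written $Y\perp\!\!\!\perp\Sigma\mid T$. Adjustment for $X$ is justified by $X\perp\!\!\!\perp\Sigma$ and $Y\perp\!\!\!\perp\Sigma\mid(X,T)$. The stability conditions for dynamic strategies have the same shape. When only some of the regimes are thought comparable, one also conditions on a function $\Phi$ of the regime. We thus arrive at statements

$$A\perp\!\!\!\perp\Sigma\mid(C,\Phi),$$

which we call *invariance statements*. They assert no independence between stochastic variables. Indeed, if all regimes have the same distribution then every invariance statement holds, whatever that distribution is.

Stochastic conditional independence has no finite complete axiomatisation (Studený, 1992), and its implication problem is undecidable (Li, 2023; Kühne and Yashfe, 2022). The undecidability proofs build algebraic structures out of independence and functional dependence among stochastic variables, which invariance statements cannot impose. Some restricted classes of statements do have complete calculi (Geiger, Paz and Pearl, 1991; Geiger and Pearl, 1993). There is also related work on which conditional distributions determine a positive joint distribution (Gelman and Speed, 1993). We know of no earlier treatment of the implication problem for invariance statements.

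We show that, on a finite regime space, these statements have a sound and complete effective calculus if and only if there are at most two regimes. In particular, undecidability persists when the second term of every statement is one fixed three-valued regime indicator.

Section 2 gives the definitions and three sound rules. Section 3 shows that the rules are complete for nested decision variables. Section 4 proves the negative result for three regimes. Section 5 gives two applications, and Section 6 notes what remains open. Two measure-theoretic lemmas are proved in the Appendix.

## 2 Invariance statements

Let $\mathcal S$ be a regime space. A *model* consists of probability measures $(\mathbb P_\sigma:\sigma\in\mathcal S)$ on a measurable space, together with finitely many stochastic variables taking values in standard Borel spaces. The model is *finite* if each variable takes finitely many values. The letters $A,B,C,D$ denote sets of variables, each regarded as one joint variable, and $AC$ denotes a union.

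A *decision variable* is a function on $\mathcal S$, and $\Sigma$ is the identity function. We write $\Phi\preceq\Phi'$ if $\Phi$ is a function of $\Phi'$. The following is a special case of Constantinou and Dawid's definition.

**Definition 2.1 (Invariance).** The statement $A\perp\!\!\!\perp\Sigma\mid(C,\Phi)$, abbreviated $\langle A\mid C\rangle_\Phi$, holds if, for each value $\phi$ of $\Phi$ and each bounded measurable $h$, there is a measurable $w$ such that

$$\mathbb E_\sigma\{h(A)\mid C\}=w(C)\quad\text{a.s. }[\mathbb P_\sigma]\qquad\text{for all }\sigma\in\Phi^{-1}(\phi).$$

We omit $\Phi$ when it is constant.

An *implication* consists of finitely many such statements as premisses and one as conclusion. It is *valid* if the conclusion holds in every model that satisfies the premisses.

We shall use the equivalence of sufficiency with Blackwell's notion of sufficiency. For undominated families this goes back to Roy and Ramamoorthi (1979).

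**Lemma 2.1.** *The statement $\langle A\mid C\rangle_\Phi$ holds if and only if, for each $\phi$, a single Markov kernel carries the distribution of $C$ to that of $AC$ in every regime $\sigma\in\Phi^{-1}(\phi)$.*

*Proof.* See Appendix A. ∎

The kernel is not required to leave the value of $C$ unchanged.

**Theorem 2.2 (Rules of invariance).** *The following hold in every model.*

- **I1.** *$\langle A\mid C\rangle_\Phi$ holds if $A\subseteq C$ or $\Phi$ is injective.*
- **I2.** *$\langle A\mid C\rangle_\Phi$ and $\Phi\preceq\Phi'$ imply $\langle A\mid C\rangle_{\Phi'}$.*
- **I3.** *$\langle A_1\mid C_1\rangle_\Phi,\dots,\langle A_k\mid C_k\rangle_\Phi$ imply $\langle A\mid C\rangle_\Phi$, provided that*

$$AC\subseteq A_1C_1,\qquad C_i\subseteq A_{i+1}C_{i+1}\quad(1\le i<k),\qquad C_k\subseteq C.\tag{2.1}$$

*Proof.* I1 and I2 follow from the definition. For I3, fix $\phi$ and take the kernels supplied by Lemma 2.1. Project $C$ onto $C_k$, apply the $k$th kernel, project the result onto $C_{k-1}$, and continue in this way. Finally project $A_1C_1$ onto $AC$. The composite kernel carries the distribution of $C$ to that of $AC$ throughout $\Phi^{-1}(\phi)$, so Lemma 2.1 gives the conclusion. ∎

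With $k=1$, rule I3 gives decomposition and weak union in the left-most term. With $k=2$ it gives contraction.

## 3 Nested decision variables

Consider an implication with premisses $\langle A_i\mid C_i\rangle_{\Phi_i}$ and conclusion $\langle A\mid C\rangle_\Phi$. Call a premiss *applicable* if $\Phi_i\preceq\Phi$.

**Theorem 3.1 (Completeness).** *Let $\mathcal S$ be arbitrary, and suppose that the decision variables in the implication are totally ordered by $\preceq$. Then the following are equivalent.*

1. *The implication is valid.*
2. *The implication holds in all finite models.*
3. *The conclusion is an instance of I1, or some sequence of applicable premisses satisfies (2.1).*

*Proof.* Theorem 2.2 gives (3) ⇒ (1), and (1) ⇒ (2) is immediate. Suppose that (3) fails. We construct a finite counterexample.

Let $\Phi_*$ be the least of the decision variables in the inapplicable premisses, or $\Sigma$ if there are none. Then $\Phi_*\not\preceq\Phi$, so some regimes $\sigma,\tau$ have the same value of $\Phi$ and different values of $\Phi_*$. Let $\Psi$ be the indicator of $\{\Phi_*=\Phi_*(\sigma)\}$. It separates $\sigma$ from $\tau$, and $\Psi\preceq\Phi_i$ for every inapplicable premiss.

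Let $\mathcal U$ be the smallest collection of sets of variables such that:

- $AC\in\mathcal U$;
- every superset of a member of $\mathcal U$ is in $\mathcal U$;
- for each applicable premiss, $A_iC_i\in\mathcal U$ implies $C_i\in\mathcal U$.

Failure of (3) gives $C\notin\mathcal U$, and hence $\emptyset\notin\mathcal U$.

We now use the secret-sharing scheme of Ito, Saito and Nishizeki (1987). Independently for each $D\in\mathcal U$, draw bits $(\xi_{D,X}:X\in D)$ uniformly, subject to their sum being $\Psi$ modulo $2$. Give each variable $X$ the value $(\xi_{D,X}:X\in D\in\mathcal U)$.

A set of variables in $\mathcal U$ reveals $\Psi$. A set outside $\mathcal U$ misses at least one bit from each $D\in\mathcal U$, so it is uniformly distributed in every regime.

The joint distribution depends on the regime only through $\Psi$, so the inapplicable premisses hold. For an applicable premiss, either $A_iC_i\notin\mathcal U$ or $C_i\in\mathcal U$. In the first case $A_iC_i$ has the same distribution in all regimes. In the second case $C_i$ reveals $\Psi$, and the two conditional distributions can be joined into one version. Thus all the premisses hold.

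Finally, $\sigma$ and $\tau$ agree on the distribution of $C$ and disagree on that of $AC$. The conclusion therefore fails. ∎

**Corollary 3.2.** *For two regimes, I1–I3 are sound and complete, and validity is decidable in polynomial time. The same holds on any regime space for the statements $A\perp\!\!\!\perp\Sigma\mid C$.*

*Proof.* In both cases the decision variables are totally ordered. Condition (2.1) asks for a path in a directed graph whose vertices are the applicable premisses. ∎

For distinct regimes $\sigma,\tau$, let $\Phi_{\sigma\tau}$ be a decision variable that merges $\sigma$ with $\tau$ and makes no other identification. We write $\langle A\mid C\rangle_{\sigma\tau}$ for the corresponding statement.

**Remark 3.1.** The total order was used only to find $\Psi$. Theorem 3.1 therefore also holds when every decision variable has the form $\Phi_{o\tau}$ for one fixed regime $o$, such as the observational regime. If the conclusion involves $\Phi_{o\tau}$, take $\Psi$ to be the indicator of $\tau$.

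## 4 Three regimes

We now take three regimes $0,1,2$ and use all three of $\Phi_{01},\Phi_{02},\Phi_{12}$. By Remark 3.1, any two of these would give a decidable problem. Further regimes, if present, play no part.

**Theorem 4.1.** *From a two-counter machine one can compute an implication among statements $\langle A\mid C\rangle_{\sigma\tau}$, with $\sigma,\tau\in\{0,1,2\}$, such that:*

1. *if the machine halts from empty counters, the implication fails in a finite model;*
2. *otherwise the implication is valid.*

The proof has three stages. Invariance statements can impose linear inequalities on log-likelihood ratios. By using two regimes as reference measures, they can force the set of values of these ratios to contain a successor for each of its points. Such sets can simulate a machine.

### 4.1 Likelihood ratios

Let $\mathcal F_A$ be the $\sigma$-algebra generated by $A$. For distinct $\sigma,\tau$, let $\rho_A$ be a $[0,1]$-valued density of $\mathbb P_\sigma$ with respect to $\mathbb P_\sigma+\mathbb P_\tau$ on $\mathcal F_A$. Put

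$$\lambda^\sigma_\tau(A)=(1-\rho_A)/\rho_A .$$

This is defined a.s. $[\mathbb P_\sigma]$. On $\mathcal F_A$, it is the density of the part of $\mathbb P_\tau$ that is absolutely continuous with respect to $\mathbb P_\sigma$. In a finite model it is $\mathbb P_\tau(A=a)/\mathbb P_\sigma(A=a)$. We call it a *ratio with base $\sigma$*. Its expectation under the base is at most $1$.

**Lemma 4.2.**

1. *The following are equivalent: $\langle A\mid C\rangle_{\sigma\tau}$; $\ \rho_{AC}=\rho_C$ a.e. $[\mathbb P_\sigma+\mathbb P_\tau]$; $\ \lambda^\sigma_\tau(AC)=\lambda^\sigma_\tau(C)$ a.s. $[\mathbb P_\sigma]$.*
2. *In every model, $\mathbb E_\sigma\{\lambda^\sigma_\tau(AC)\mid C\}\le\lambda^\sigma_\tau(C)$ a.s. $[\mathbb P_\sigma]$.*

*Proof.* See Appendix A. ∎

### 4.2 Arithmetic with ratios

Fix a base $\sigma$, call the other two regimes $\tau,\tau'$, and drop the superscript on $\lambda$. An *extension* of a finite model adds finite-valued variables while keeping the joint distribution of the old ones in each regime. Statements and ratios involving only old variables are unaffected.

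**Definition 4.1.** A finite list of statements, possibly involving new variables, *enforces* a condition on certain ratios with base $\sigma$ if both of the following hold.

- In every model satisfying the list, the condition holds a.s. $[\mathbb P_\sigma]$.
- If the condition holds a.s. $[\mathbb P_\sigma]$ in a finite model of the old variables, and the ratios concerned have $\mathbb P_\sigma$-expectation at most $1/2$, then some extension satisfies the list.

Different lists will always use different new variables. They can then be satisfied together by successive extensions, even when their bases differ.

In constructing an extension, $\omega$ denotes a joint value of the old variables with $p(\omega):=\mathbb P_\sigma(\omega)>0$, and $*$ is a fresh symbol. Unless stated otherwise, new variables are independent of the old ones under $\tau$ and $\tau'$.

Any function $f(\omega)\ge0$ with $\mathbb E_\sigma f\le1$ can be *stored* in a new variable $U$. Under $\sigma$, put $U=\omega$. Under the other two regimes, give $U$ the value $\omega$ with probability $f(\omega)p(\omega)$, and the value $*$ with the remaining probability. Then $\lambda_\tau(U)=\lambda_{\tau'}(U)=f$.

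**Proposition 4.3.** *Each of the following conditions on ratios can be enforced:*

$$\text{(a)}\ \ f=g;\qquad\text{(b)}\ \ f\le g;\qquad\text{(c)}\ \ f_1g_2=f_2g_1 .$$

*In case (b) there is also a test statement which, in every model satisfying the list, holds if and only if $f=g$ a.s. $[\mathbb P_\sigma]$.*

*Proof.* (a) Suppose first that $f=\lambda_\tau(A)$ and $g=\lambda_{\tau'}(B)$. Take a new variable $Y$ and the statements

$$\langle Y\mid A\rangle_{\sigma\tau},\quad\langle A\mid Y\rangle_{\sigma\tau},\quad\langle Y\mid\emptyset\rangle_{\tau\tau'},\quad\langle Y\mid B\rangle_{\sigma\tau'},\quad\langle B\mid Y\rangle_{\sigma\tau'} .$$

The middle statement says that $Y$ has the same distribution under $\tau$ and $\tau'$. With Lemma 4.2(1), the list gives $f=\lambda_\tau(Y)=\lambda_{\tau'}(Y)=g$.

For the extension, put $Y=\omega$ under $\sigma$. Under $\tau$, given old variables with $A=a$, draw $Y$ from $\mathbb P_\sigma(\cdot\mid A=a)$ if $\mathbb P_\sigma(A=a)>0$, and put $Y=*$ otherwise. Under $\tau'$, do the same with $B$. Then

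$$\mathbb P_\tau(Y=\omega)=\mathbb P_\tau\{Y=\omega,\ A=A(\omega)\}=f(\omega)p(\omega),$$

so $\lambda_\tau(Y)=\lambda_\tau(AY)=f$. Likewise $\lambda_{\tau'}(Y)=\lambda_{\tau'}(BY)=g$. This gives the four outer statements. Since $f=g$, the middle statement holds too.

If both ratios refer to the same regime, say $\tau$, take a new variable $U$ and enforce $f=\lambda_{\tau'}(U)$ and $g=\lambda_{\tau'}(U)$. For the extension, first store $f$ in $U$.

(b) Take new variables $U,U'$ and use (a) to enforce

$$\lambda_\tau(U)=g,\qquad\lambda_\tau(UU')=f,\qquad\lambda_{\tau'}(U)=f .$$

The last equation makes $f$ almost surely a function of $U$. Lemma 4.2(2) then gives $f=\mathbb E_\sigma(f\mid U)\le g$. By Lemma 4.2(1), $\langle U'\mid U\rangle_{\sigma\tau}$ is the required test statement.

For the extension, put $U=U'=\omega$ under $\sigma$. Under $\tau$, give the values $(\omega,\omega)$ and $(\omega,*)$ the probabilities $f(\omega)p(\omega)$ and $\{g(\omega)-f(\omega)\}p(\omega)$. Under $\tau'$, give $(\omega,\omega)$ the probability $f(\omega)p(\omega)$. In both regimes put the remaining probability on $(*,*)$. The three equations now hold, and (a) completes the extension.

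(c) Take new variables $U,U',Z$. Impose $\langle UU'\mid Z\rangle_{\tau\tau'}$, and use (a) to enforce

$$\big(\lambda_\tau(UZ),\lambda_{\tau'}(UZ)\big)=(f_1,f_2),\qquad\big(\lambda_\tau(U'Z),\lambda_{\tau'}(U'Z)\big)=(g_1,g_2).\tag{4.1}$$

By Lemma 4.2(1), there is a $[0,1]$-valued function $\rho$ of $Z$ with $(1-\rho)\,d\mathbb P_\tau=\rho\,d\mathbb P_{\tau'}$ on $\mathcal F_{UU'Z}$. Restrict this identity to $\mathcal F_{UZ}$ and to $\mathcal F_{U'Z}$, and take the parts absolutely continuous with respect to $\mathbb P_\sigma$. We obtain

$$(1-\rho)f_1=\rho f_2,\qquad(1-\rho)g_1=\rho g_2\qquad\text{a.s. }[\mathbb P_\sigma].$$

Both vectors in (4.1) are thus multiples of $(\rho,1-\rho)$, whence $f_1g_2=f_2g_1$.

For the extension, choose a probability vector $z(\omega)$ of which $(f_1,f_2)(\omega)$ and $(g_1,g_2)(\omega)$ are both multiples. Under $\sigma$, put $(U,U',Z)=(\omega,\omega,z(\omega))$. Under $\tau$, give

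$$(\omega,*,z(\omega))\ \text{ probability }f_1(\omega)p(\omega),\qquad(*,\omega,z(\omega))\ \text{ probability }g_1(\omega)p(\omega),$$

and put the remainder on $(*,*,*)$. The bound on expectations makes the remainder non-negative. Under $\tau'$, do the same with $f_2,g_2$.

Given $Z=z\neq *$, the values $(\omega,*)$ and $(*,\omega)$ with $z(\omega)=z$ have probabilities proportional to $(f_1+f_2)(\omega)p(\omega)$ and $(g_1+g_2)(\omega)p(\omega)$. This is so in each of the regimes $\tau,\tau'$ in which $z$ can occur. Given $Z=*$, both regimes have $U=U'=*$. Hence $\langle UU'\mid Z\rangle_{\tau\tau'}$ holds. So does (4.1), and (a) completes the extension. ∎

By a *cone* we mean a set defined by finitely many weak homogeneous linear inequalities with rational coefficients.

**Corollary 4.4.** *Let $f_0,\dots,f_k$ be ratios with base $\sigma$, and let $R\subseteq\mathbb R^k$ be a cone. One can compute a list of statements which implies that, a.s. $[\mathbb P_\sigma]$,*

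$$f_0>0\ \Longrightarrow\ f_1,\dots,f_k>0\ \text{ and }\ \big(\log(f_0/f_i)\big)_{i=1}^k\in R.\tag{4.2}$$

*Conversely, for each finite set $E$ there is a $\delta>0$ with the following property. A finite model has an extension satisfying the list whenever (4.2) and $(f_0,\dots,f_k)\in E$ hold a.s. $[\mathbb P_\sigma]$, and $\mathbb P_\sigma(\text{some }f_i>0)\le\delta$.*

*Proof.* Each auxiliary quantity below is a ratio of its own new variable. Introduce $u_1,\dots,u_k$ and enforce $f_iu_i=f_0f_0$. On $\{f_0>0\}$ this makes every $f_i$ positive. Writing $x_i=\log(f_0/f_i)$, we have there $u_i=f_0e^{x_i}$ and $f_i=f_0e^{-x_i}$.

Take a defining inequality $\sum c_ix_i\ge0$ of $R$, with integer coefficients. Starting from $w_0=f_0$, enforce equations

$$w_{l+1}f_0=w_lv_l .$$

Here $v_l$ runs through $c_i$ copies of $u_i$ for each positive $c_i$, and $|c_i|$ copies of $f_i$ for each negative $c_i$. On $\{f_0>0\}$ the last term is $w=f_0\exp(\sum c_ix_i)$. Enforce $f_0\le w$. Doing this for every defining inequality gives (4.2).

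Conversely, define the auxiliary quantities by these formulae on $\{f_0>0\}$, and as $0$ elsewhere. All the equations and inequalities then hold. Every function involved is bounded in terms of $E$ and $R$, and vanishes when all the $f_i$ do. For small $\delta$, all their expectations are at most $1/2$. Store the auxiliary quantities and apply Proposition 4.3. ∎

### 4.3 Passing between bases

**Definition 4.2.** Let $R_1,\dots,R_m\subseteq\mathbb R^d\times\mathbb R^d$ be cones, with $m\ge1$. A set $K\subseteq\mathbb R^d$ is *viable* if, for each $x\in K$ and each $j$, there is a $y\in K$ with $(x,y)\in R_j$.

**Proposition 4.5.** *From $R_1,\dots,R_m$ one can compute an implication with the following properties.*

1. *If it fails in some model, then some viable set contains a point with $x_1>0$.*
2. *If there is a non-empty finite viable set on which $x_1>0$ throughout, then it fails in a finite model.*

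*Proof.* For $j=0,\dots,m$, take a block of variables $W^j=(W^j_0,\dots,W^j_d)$. Block $W^0$ will represent a point, and block $W^j$ its $j$th successor. The first premisses are

$$\langle W^j\mid W^j_i\rangle_{01}\qquad\text{for all }i,j.\tag{4.3}$$

Put $\mu=\mathbb P_0+\mathbb P_1$. Let $\rho^j$ be the density of $\mathbb P_0$ with respect to $\mu$ on $\mathcal F_{W^j}$. Let $F^j_i$ be the $\mu$-density of the absolutely continuous part of $\mathbb P_2$ on $\mathcal F_{W^j_i}$. By (4.3) and Lemma 4.2(1),

$$\lambda^0_2(W^j_i)=\frac{F^j_i}{\rho^j}\ \text{ a.s. }[\mathbb P_0],\qquad\lambda^1_2(W^j_i)=\frac{F^j_i}{1-\rho^j}\ \text{ a.s. }[\mathbb P_1].\tag{4.4}$$

Define the event

$$G^j=\{0<\rho^j<1,\ F^j_0>0,\dots,F^j_d>0\},$$

and on it the vector $x^j=\big(\log(F^j_0/F^j_i)\big)_{i=1}^d$. Both are functions of $W^j$. On $G^j$, the restrictions of $\mathbb P_0$ and $\mathbb P_1$ to $\mathcal F_{W^j}$ have the same null sets.

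For $j=1,\dots,m$, add the premisses supplied by Corollary 4.4 for the conditions

$$F^0_0>0\ \Longrightarrow\ G^0\cap G^j\text{ occurs and }(x^0,x^j)\in R_j\qquad\text{a.s. }[\mathbb P_0],\tag{4.5}$$

$$F^j_0>0\ \Longrightarrow\ G^0\cap G^j\text{ occurs and }x^0=x^j\qquad\text{a.s. }[\mathbb P_1].\tag{4.6}$$

To see that (4.5) has the form (4.2), take $f_0=\lambda^0_2(W^0_0)$. As the remaining ratios take $\lambda^0_2$ of the other variables in blocks $0$ and $j$, together with $\lambda^0_1(W^0)$ and $\lambda^0_1(W^j)$. By (4.4), positivity of all these ratios expresses $G^0\cap G^j$, and $x^0,x^j$ are linear functions of the logarithms in (4.2). Condition (4.6) is treated in the same way, with base $1$ and $f_0=\lambda^1_2(W^j_0)$.

Finally, enforce

$$\lambda^0_2(W^0_1)\le\lambda^0_2(W^0_0),\tag{4.7}$$

and take the associated test statement as the conclusion.

*Proof of (1).* Suppose that the premisses hold and the conclusion fails. Then $F^0_1<F^0_0$ with positive $\mathbb P_0$-probability. By (4.5), $\mathbb P_0(G^0,\ x^0_1>0)>0$.

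Let $\nu$ be the distribution of $x^0$ under $\mathbb P_0(\cdot\mid G^0)$. If $\nu(N)=0$, then the following probabilities vanish in turn:

$$\mathbb P_0(G^0,\,x^0\in N),\quad\mathbb P_1(G^0,\,x^0\in N),\quad\mathbb P_1(G^j,\,x^j\in N),\quad\mathbb P_0(G^j,\,x^j\in N).$$

The first and last steps use equality of null sets, and the middle step uses (4.6). So the distribution of $x^j$ under $\mathbb P_0(\cdot\mid G^0)$ is absolutely continuous with respect to $\nu$.

Let $Q_j(x,\cdot)$ be a regular conditional distribution of $x^j$ given $x^0=x$, under $\mathbb P_0(\cdot\mid G^0)$. Define Borel sets

$$K^{(0)}=\big\{x:\ Q_j\big(x,\{y:(x,y)\in R_j\}\big)=1\text{ for all }j\big\},$$

$$K^{(n+1)}=\big\{x\in K^{(n)}:\ Q_j(x,K^{(n)})=1\text{ for all }j\big\}.$$

By (4.5), $\nu(K^{(0)})=1$. Absolute continuity then gives $\nu(K^{(n)})=1$ for every $n$, by induction.

The set $K=\bigcap_nK^{(n)}$ therefore has $\nu$-probability $1$, and so contains a point with $x_1>0$. For $x\in K$, the measure $Q_j(x,\cdot)$ gives probability $1$ to $\{y\in K:(x,y)\in R_j\}$. This set is thus non-empty, and $K$ is viable.

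*Proof of (2).* Let $K$ be such a set, and choose maps $s_j:K\to K$ with $(x,s_j(x))\in R_j$. Let $s_0$ be the identity, and put $K_j=s_j(K)$. Take a small $\varepsilon>0$ and distinct fresh symbols $*_0,*_1,*_2$. To set a block to a value will mean to give that value to each of its variables.

- *Regime 0.* For each $x\in K$, with probability $\varepsilon$ set $W^j$ to $s_j(x)$ for all $j$. With the remaining probability set all blocks to $*_0$.
- *Regime 1.* For each $j\in\{0,\dots,m\}$ and $y\in K_j$, with probability $\varepsilon$ set $W^0$ and $W^j$ to $y$, and the other blocks to $*_1$. With the remaining probability set all blocks to $*_1$.
- *Regime 2.* The variables are independent. The variable $W^j_i$ takes each value $y\in K_j$ with probability $\varepsilon e^{-y_i}$, where $y_0:=0$, and otherwise equals $*_2$.

The premisses (4.3) hold, since in regimes $0$ and $1$ all the variables of a block are equal. The events $\{F^j_0>0\}$ and $G^j$ both coincide a.e. $[\mu]$ with the event that block $j$ is set to some $y\in K_j$, and then $x^j=y$. Hence (4.5)–(4.7) hold, and (4.7) is strict with positive $\mathbb P_0$-probability.

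The ratios involved take finitely many values, which do not depend on $\varepsilon$. They vanish outside an event of probability $O(\varepsilon)$ under their base. For small $\varepsilon$, Corollary 4.4 and Proposition 4.3 therefore give a finite extension satisfying all the premisses. The test statement fails in this extension. ∎

### 4.4 Counter machines

The set of two-counter machines that halt from empty counters is a complete recursively enumerable set (Minsky, 1967). We use an arithmetic coding of the kind introduced by Conway (1972).

Number the states $0,\dots,s-1$. If after $k$ steps the machine is in state $i$ with counters $c_1,c_2$, put

$$n_k=s\,2^{c_1}3^{c_2}5^k+i .$$

Once the machine halts, keep the sequence constant. Thus $(n_k)$ is bounded if and only if the machine halts.

With $q=6s$, the residue of $n_k$ modulo $q$ determines the state and which counters are zero. So one can compute rationals $a_r>0$ and $b_r$, for $0\le r<q$, such that

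$$n_{k+1}=a_rn_k+b_r\qquad\text{whenever }n_k\equiv r\pmod q .$$

We represent $n$ by the polynomial $(t-n)^2$. Squared differences are a familiar means of testing equality in undecidability proofs for weighted automata. Define a linear map on polynomials of degree at most $2$ by

$$(L_rM)(t)=a_r^2\,M\{(t-b_r)/a_r\}.$$

It sends $(t-n)^2$ to $(t-a_rn-b_r)^2$.

**Lemma 4.6.** *From the machine one can compute cones in $\mathbb R^{11}\times\mathbb R^{11}$ with the following properties.*

1. *If some viable set contains a point with $x_1>0$, then the machine halts.*
2. *If the machine halts, there is a non-empty finite viable set on which $x_1=1$.*

*Proof.* Write a point as $x=(h,H,M,p_1,p_2)$, where $h,H$ are real numbers and $M,p_1,p_2$ are polynomials of degree at most $2$. Primes denote the components of the successor. Take the following $q+2$ cones, in which components not mentioned are unrestricted.

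- *Start.* $M'(t)=h(t-n_0)^2$.
- *Check.* $M(0)\le H$. Also, for $i=1,2$, we have $p_i(0)\ge0$, and $p_i(t+1)-p_i'(t)$ has non-negative coefficients.
- *Step $r$*, for $0\le r<q$. Write $p_2'(t)=\kappa t^2-\eta t+c$. Then $H'=H$ and $p_1'(t)=M(qt+r)-\kappa$, and every coefficient of $M'-L_rM$ lies in $[-\eta,\eta]$.

The purpose of $p_1'$ and $p_2'$ is to force $\eta=0$ when $r$ is the correct residue, while allowing any $\eta\ge0$ otherwise.

(1) Let $K$ be viable. By *Check* and induction on $t$, at every point of $K$ both $p_1(t)$ and $p_2(t)$ are non-negative for all $t\in\mathbb N=\{0,1,\dots\}$. If some point has $h>0$, fix this number $h$. Then *Start* gives a point of $K$ with $M=h(t-n_0)^2$.

Suppose that a point of $K$ has $M=h(t-n_k)^2$. Write $n_k=qt_0+r$, and consider a successor under *Step $r$*. We have $0\le p_1'(t_0)=-\kappa$, so $\kappa\le0$. Also $\eta\ge0$. Since $\kappa t^2-\eta t+c\ge0$ throughout $\mathbb N$, it follows that $\kappa=\eta=0$. Hence

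$$M'=h(t-n_{k+1})^2\qquad\text{and}\qquad H'=H .$$

By induction and *Check*, one number $H$ satisfies $hn_k^2\le H$ for all $k$. So the machine halts.

(2) The set $O=\{n_k:k\ge0\}$ is finite. Put $H=\max_{n\in O}n^2$. For $M=(t-n)^2$ with $n\in O$, satisfy *Step $r$* as follows.

- If $n\equiv r\pmod q$, take $M'=L_rM$, $\ p_1'=(qt+r-n)^2$ and $p_2'=0$.
- Otherwise take $M'=M$, $\ p_1'=(qt+r-n)^2-1$ and $p_2'=t^2-\eta t+\eta^2$, where $\eta$ is the largest absolute value of a coefficient of $M-L_rM$.

In both cases $M'$ represents a member of $O$. The finitely many polynomials $p_i'$ so obtained are non-negative on $\mathbb N$. Each is zero or has a positive coefficient of $t^2$.

Define $p^+=0$ if $p(t+1)$ has non-negative coefficients, and $p^+(t)=p(t+1)$ otherwise. Iterating this operation takes each $p_i'$ to $0$ in finitely many steps. Let $\Pi$ be the finite set consisting of the $p_i'$ and all their iterates. Its members are non-negative on $\mathbb N$. Then

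$$K=\{1\}\times\{H\}\times\{(t-n)^2:n\in O\}\times\Pi\times\Pi$$

is viable. Indeed *Start* can be satisfied because $n_0\in O$, *Check* by taking $p_i'=p_i^+$, and *Step $r$* by the choices above. ∎

*Proof of Theorem 4.1.* Apply Proposition 4.5 to the cones of Lemma 4.6. If the machine halts, the implication fails in a finite model. If the implication fails in any model, the machine halts. ∎

**Corollary 4.7.** *Suppose that $\mathcal S$ has at least three regimes, and consider implications among the statements $\langle A\mid C\rangle_{\sigma\tau}$ for three fixed regimes.*

1. *For any class of models that contains the finite ones, the implications holding throughout the class are not recursively enumerable.*
2. *Validity in finite models is $\Pi^0_1$-complete.*
3. *No computable function of an implication bounds the size of its smallest finite counterexample, when one exists.*

*Proof.* An enumeration as in (1) would enumerate the machines that do not halt, which is impossible.

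In a finite model, $\langle A\mid C\rangle_{\sigma\tau}$ is the system of equations $\mathbb P_\sigma(a,c)\mathbb P_\tau(c)=\mathbb P_\tau(a,c)\mathbb P_\sigma(c)$. The first-order theory of the real field is decidable (Tarski, 1951), so we can decide whether there is a counterexample of a given size. Together with Theorem 4.1, this gives (2) and (3). ∎

By (1), no system of rules with mechanically checkable proofs is both sound and complete. This remains so if its proofs may pass through arbitrary extended conditional independence statements, auxiliary variables or prior distributions.

## 5 Applications

We give two uses of Theorem 3.1. In both, the regime space is arbitrary and has at least two points.

**Example 5.1 (Transfer around a cycle).** Let $k\ge3$, and suppose that

$$X_i\perp\!\!\!\perp\Sigma\mid X_{i+1}\qquad(i=1,\dots,k),$$

with indices taken modulo $k$. Rule I3 gives $X_{i+1}\perp\!\!\!\perp\Sigma\mid X_i$ for each $i$. For finite-valued variables and stochastic $\Sigma$, this is the implication that Studený (1992) used to rule out a finite axiomatisation. Here it holds without a prior, and with one version serving all regimes.

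A sequence satisfying (2.1) can only stay at a premiss or move forward around the cycle. So a proper subset of the premisses implies no new non-trivial statement $\langle A\mid C\rangle$ with $A$ and $C$ disjoint. The length of the sequence in I3 therefore cannot be bounded. ∎

**Example 5.2 (Dynamic treatment strategies).** At stage $i$, let $L_i$ be observed, $U_i$ unobserved, and $A_i$ the action. Bars denote histories. Extended stability and simple stability are, respectively,

$$\langle L_iU_i\mid\bar L_{i-1}\bar U_{i-1}\bar A_{i-1}\rangle\qquad\text{and}\qquad\langle L_i\mid\bar L_{i-1}\bar A_{i-1}\rangle .$$

Suppose we try to deduce simple stability at a stage $i\ge2$ from extended stability alone. A sequence satisfying (2.1) could use only stages $i$ and later. All their conditioning sets contain $U_1$, so the sequence cannot end as required. The proof of Theorem 3.1 then supplies a finite counterexample.

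Adding the premiss $\langle\bar U_{i-1}\mid\bar L_{i-1}\bar A_{i-1}\rangle$ gives a sequence of length two, and simple stability follows. For any other proposed list of additional premisses $\langle B\mid D\rangle$, the same path search returns either a derivation or a counterexample. ∎

## 6 Discussion

Invariance assumptions have a simple complete calculus when all regimes are compared at once, or when each is compared separately with one reference regime. Comparing three regimes in all three pairs allows likelihood ratios to be copied, multiplied and ordered. This is enough to exclude a complete effective calculus.

Our construction uses regimes that are not mutually absolutely continuous. We do not know whether the problem remains undecidable under mutual absolute continuity. Nor have we settled the case of a product regime space whose decision variables are restricted to sets of coordinates, as in an influence diagram.

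## Appendix A

**Proof of Lemma 2.1.** Fix $\phi$, and consider only the regimes in $\Phi^{-1}(\phi)$.

Suppose that the invariance statement holds. Identify the range space of $A$ with a Borel subset of $\mathbb R$. For each rational $u$, choose a common version $w_u(C)$ of $\mathbb P_\sigma(A\le u\mid C)$. The values $c$ for which $(w_u(c))_u$ defines a distribution on that subset form a Borel set, of probability $1$ in every regime. Use this distribution there, and a fixed one elsewhere. Keeping $c$ and drawing $A$ from it gives the required kernel.

Conversely, let $Q$ be such a kernel. On the range space of $AC$, define a Markov operator by

$$(Tf)(a,c)=\int f\,dQ(c,\cdot).$$

The distribution of $AC$ is stationary for $T$ in every regime. For measurable $f$ with $0\le f\le1$, put

$$f^*=\limsup_{n\to\infty}\frac1n\sum_{j=1}^nT^jf .$$

This is a function of $C$ that does not depend on the regime.

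The ergodic theorem for Markov operators with a stationary distribution (Hopf, 1954) gives $f^*=\mathbb E_\sigma(f\mid\mathcal I_\sigma)$ a.s. $[\mathbb P_\sigma]$. Here $\mathcal I_\sigma$ is the $\sigma$-algebra of Borel sets $E$ with $T1_E=1_E$ a.s. $[\mathbb P_\sigma]$. It contains the Borel null sets.

Let $\mathcal G$ be generated by all the functions $f^*$. Then $\mathcal G\subseteq\mathcal F_C\cap\mathcal I_\sigma$, and so $f^*=\mathbb E_\sigma(f\mid\mathcal G)$ almost surely in every regime.

We enlarge $\mathcal G$ to $\mathcal F_C$ following Burkholder (1961). Take successively finer finite partitions $\mathcal H_n$ that generate $\mathcal F_C$. With $0/0=0$, the function

$$w_n=\sum_{E\in\mathcal H_n}1_E\,\frac{(f1_E)^*}{(1_E)^*}$$

is a version of $\mathbb E_\sigma(f\mid\mathcal G\vee\mathcal H_n)$ in every regime. By martingale convergence, $\limsup_nw_n$ is a common version of $\mathbb E_\sigma(f\mid C)$. Rescaling covers every bounded $f$. ∎

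**Proof of Lemma 4.2.** Write $\mu=\mathbb P_\sigma+\mathbb P_\tau$ and $D=AC$. Then $\rho_C$ is the conditional expectation of $\rho_D$ given $C$ under $\mu/2$.

(1) By a monotone class argument, $\langle A\mid C\rangle_{\sigma\tau}$ says that $\mathcal F_C$ is sufficient in $\mathcal F_D$ for the pair of regimes. By the theorem of Halmos and Savage (1949), this holds exactly when $\rho_D$ has an $\mathcal F_C$-measurable version. That is equivalent to $\rho_D=\rho_C$ a.e. $[\mu]$, which implies equality of the two ratios.

Conversely, equality of the ratios gives $\rho_D=\rho_C$ a.e. $[\mu]$ on $\{\rho_D>0\}$. Both densities integrate to $1$, so $\rho_C=0$ a.e. on $\{\rho_D=0\}$.

(2) Up to $\mu$-null sets, $\{\rho_D>0\}\subseteq\{\rho_C>0\}$. Hence, for every $E\in\mathcal F_C$,

$$\int_E\lambda^\sigma_\tau(D)\,d\mathbb P_\sigma=\mathbb P_\tau(E,\ \rho_D>0)\le\mathbb P_\tau(E,\ \rho_C>0)=\int_E\lambda^\sigma_\tau(C)\,d\mathbb P_\sigma .\qquad∎$$
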